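# A conditional $T^{m+1}$ lower bound for economic lot-sizing with piecewise linear production costs and backlogging

Claude

*Autonomous unpublished manuscript*

**Keywords:** Economic lot-sizing; Computational complexity; Strong Exponential Time Hypothesis; Parametric shortest paths

## Abstract

We study single-item lot-sizing with backlogging over $T$ periods, where the production costs are piecewise linear with $m$ stationary breakpoints. A sequence of algorithms has reduced the running time from $O(T^{2m+3})$ to $O(T^{m+2})$. We show that at most one more factor of $T$ can be saved. Assuming the Strong Exponential Time Hypothesis (SETH), no algorithm runs in $O(T^{m+1-\varepsilon})$ time for any fixed $m\ge2$ and $\varepsilon>0$. This holds already for linear, time-varying holding and backlogging costs and polynomially bounded integer data. It also holds for classical capacitated lot-sizing with backlogging and $m$ distinct capacities. When stock and backlog are limited to a fixed multiple, at least two, of the largest breakpoint, the lower bound persists and is matched by an $O(T^{m+1}\log T)$ algorithm. Finally, for $m\ge5$, SETH excludes $O(T^{m-3-\varepsilon})$ time even when all costs are stationary.

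## 1. Introduction

A single item has known demands $d_1,\dots,d_T\ge0$. In period $t$ a quantity $X_t$ is produced at cost $P_t(X_t)$. The closing stock $I_t$, which is negative when demand is backlogged, costs $H_t(I_t)$. Write $D_t=d_1+\dots+d_t$. The production costs share the breakpoints $0=B_0<B_1<\dots<B_m<B_{m+1}=D_T$. They satisfy $P_t(0)=0$ and

$$P_t(X)=s_{t,\ell}+p_{t,\ell}X\qquad(B_{\ell-1}<X\le B_\ell,\ \ \ell=1,\dots,m+1).$$

We take $P_t$ to be lower semicontinuous, so that an optimum exists. Each $H_t$ vanishes at $0$ and is concave on $(-\infty,0]$ and on $[0,\infty)$. The problem, called ELS-PL by Ou (2017), is

$$\text{minimize}\quad\sum_{t=1}^T\big[P_t(X_t)+H_t(I_t)\big]\tag{1}$$

$$\text{subject to}\quad I_t=I_{t-1}+X_t-d_t,\quad X_t\ge0\qquad(t=1,\dots,T),\tag{2}$$

$$I_0=I_T=0.\tag{3}$$

Let $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The inventory costs are *linear* if $H_t(I)=h_tI^++b_tI^-$ with $h_t,b_t\ge0$.

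The model covers quantity discounts, subcontracting and capacities that take a few different values. Koca, Yaman and Aktürk (2014) solved it in $O(T^{2m+3})$ time. Ou (2017) obtained $O(T^{m+2}\log T)$, and Papadopoulos (2024) removed the logarithm. In these last two algorithms, each additional breakpoint still costs a factor of $T$. NP-hardness for unbounded $m$ does not tell us whether this is necessary. It is consistent, for example, with an exponent of $m/2$, or with near-linear time for $m=2$.

We answer this question under the Strong Exponential Time Hypothesis (Impagliazzo & Paturi, 2001). SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in $O(2^{(1-\delta)n})$ time. Our lower bounds refer to the word RAM. All hard instances have nonnegative integer data bounded by a polynomial in $T$, whose degree depends only on $m$ and $\varepsilon$. The main result is the following.

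**Theorem 1.** *Assume SETH. For every fixed $m\ge2$ and $\varepsilon>0$, ELS-PL cannot be solved in $O(T^{m+1-\varepsilon})$ time, even with linear inventory costs. The same holds for capacitated lot-sizing with backlogging, linear inventory costs, and a setup cost, a unit cost and one of $m$ capacities in each period.*

For instance, two capacity levels together with backlogging already require essentially cubic time. The hard instances never need much stock, so the theorem extends to the model with the storage and backlog limits

$$|I_t|\le\kappa B_m\qquad(t=1,\dots,T).\tag{4}$$

For that model we determine the exponent exactly.

**Theorem 2.** *Fix integers $m\ge2$ and $\kappa\ge2$. ELS-PL with the limits (4) can be solved with $O(T^{m+1}\log T)$ arithmetic operations and cost evaluations. Under SETH it cannot be solved in $O(T^{m+1-\varepsilon})$ time for any $\varepsilon>0$, even with linear inventory costs.*

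These lower bounds use costs that vary over time. A separate reduction shows that a factor of $T$ per breakpoint is also needed when only the demands vary.

**Theorem 3.** *Assume SETH. For every fixed $m\ge5$ and $\varepsilon>0$, ELS-PL cannot be solved in $O(T^{m-3-\varepsilon})$ time, even if all periods have the same nondecreasing production cost and the same linear inventory cost. This remains true if backlogging is forbidden.*

The idea behind Theorem 1 is to let the stock carry a number $z$ with about $T^m$ possible values, and to subject $z$ to about $T$ logical tests. Each test must then read all digits of $z$ within very few periods. This looks impossible, because a period compares the stock with only one threshold. However, the optimal choice between two plans whose costs are affine in $z$ is also a comparison, and a short horizon can contain very many such choices.

We use the following small example, E1, to illustrate the construction. Let $z=2z_1+z_0$ have two binary digits. An option that costs $3-2z$ is worth taking exactly when $z_1=1$. An option that costs $1-2z+4z_1$ is worth taking exactly when $z_0=1$. Two difficulties must be overcome. The second price has to be charged without storing $z_1$. Also, the gains from these options depend on $z$ and have to be cancelled exactly.

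Section 2 reviews related work. Section 3 gives the structure of optimal plans and the algorithm of Theorem 2. Section 4 proves the main lower bound, and Section 5 treats stationary costs. Section 6 concludes.

## 2. Literature review

Florian and Klein (1971) showed that lot-sizing with a constant capacity is polynomially solvable. Van Hoesel and Wagelmans (1996) gave an $O(T^3)$ algorithm for linear holding costs, and Van Vyve (2007) reached the same bound for constant batch sizes with backlogging. With arbitrary capacities the problem is NP-hard (Florian, Lenstra & Rinnooy Kan, 1980).

The algorithms for several breakpoints rest on a structural theorem of Swoveland (1975). In addition to the results quoted in Section 1, Papadopoulos (2026) obtained $O(T^{m+2}\alpha(T))$ time for piecewise concave costs, where $\alpha$ is the inverse Ackermann function. Mehiri, Absi and Suzanne (2026) explain such bounds through the size of a grid of cumulative production levels. For a stationary modified all-units discount, Chan, Muriel, Shen and Simchi-Levi (2002) proved NP-hardness when the number of breakpoints is unbounded. Li, Ou and Hsu (2012) gave a polynomial algorithm when it is fixed.

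To our knowledge, this literature contains no lower bound on the exponent for a specific value of $m$. The closest result concerns the related problem of minimizing the weighted number of tardy jobs. For $n$ jobs with $k$ distinct processing times, Heeger and Hermelin (2024) proved W[1]-hardness and excluded $n^{o(k/\log k)}$ time under the Exponential Time Hypothesis.

Our proofs borrow several ideas.

- The recursion in Section 4.2 is modelled on the constructions of parametric shortest path problems with many breakpoints by Carstensen (1983), Mulmuley and Shah (2001), and Gajjar and Radhakrishnan (2019).
- Computing in an occupied register and cancelling its unknown content by a difference goes back to Ben-Or and Cleve (1992).
- Splitting the variables of a formula into groups follows Williams (2005). Reducing from general formulas follows Abboud, Hansen, Vassilevska Williams and Williams (2016).
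- Theorem 3 uses the Subset Sum lower bound of Abboud, Bringmann, Hermelin and Shabtay (2022).

The recent refutation of the 3SUM and APSP hypotheses (Alman & Vassilevska Williams, 2026) does not affect SETH.

## 3. An $O(T^{m+1}\log T)$ algorithm under stock limits

Let $Y_t=X_1+\dots+X_t$. The next lemma is a form of the property of Swoveland (1975); see also Koca et al. (2014).

**Lemma 1.** *Every feasible instance, with or without (4), has an optimal plan in which each $Y_t$ has the form*

$$D_u+e\kappa B_m+\sum_{\ell=1}^m n_\ell B_\ell,\qquad 0\le u\le T,\quad e\in\{-1,0,1\},\quad n_\ell\in\{-T,\dots,T\},\tag{5}$$

*with $e=0$ if (4) is absent. In particular, if the demands, the breakpoints and $\kappa$ are integers, some optimal plan is integral.*

**Proof.** For each period, choose a sign for $I_t$ and a closed piece of $P_t$ together with its affine formula. The pieces are $\{0\}$, the intervals $[B_{\ell-1},B_\ell]$ for $\ell\le m$, and $[B_m,\infty)$. Each such choice gives a polytope with a concave objective. By lower semicontinuity this objective never underestimates (1), and every plan has a choice for which it is exact. Hence a vertex of one of these polytopes is optimal.

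Call period $t$ *fractional* if $X_t\notin\{B_0,\dots,B_m\}$. Call $u$ a *boundary time* if $I_u=0$ or (4) is tight at $u$. At a vertex, any two fractional periods $t<t'$ have a boundary time in $[t,t'-1]$. Otherwise a small amount could be moved between them in either direction. Times $0$ and $T$ are boundary times too. Thus every time $t$ is joined to some boundary time $u$ by periods that are not fractional, which gives (5). ∎

Now impose (4), and let $S_t$ be the set of values (5) within distance $\kappa B_m$ of $D_t$. For given $u,e,n_1,\dots,n_{m-1}$, at most $2\kappa+1$ values of $n_m$ qualify. So $|S_t|=O(T^m)$, and $S_t$ can be listed and sorted in $O(T^m\log T)$ time.

Set $f_0(0)=0$, and let every undefined value be $+\infty$. For $Y\in S_t$ compute

$$f_t(Y)=H_t(Y-D_t)+\min\Big\{f_{t-1}(Y),\ \min_\ell\Big[s_{t,\ell}+p_{t,\ell}Y+\min_{B_{\ell-1}<Y-Y'\le B_\ell}\big(f_{t-1}(Y')-p_{t,\ell}Y'\big)\Big]\Big\}.$$

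By Lemma 1, the optimum is $f_T(D_T)$. As in Ou (2017), the innermost minimum is a range minimum query on a sorted list. Each period therefore takes $O(T^m\log T)$ operations. This proves the upper bound in Theorem 2.

## 4. The lower bound

We first show that lot-sizing can execute a simple kind of program. We then write a program that decides whether a Boolean formula is satisfiable.

### 4.1. Stock programs

Fix integers $U,K\ge2$ and put $Z=U^m$. A *stock program* acts on a *pointer* $q\in\{0,\dots,K-1\}$ and a *number* $z\in\{0,\dots,Z-1\}$. It is a sequence of the following instructions, all with integer coefficients.

- $\mathrm{Add}(\ell)$, for $1\le\ell<m$: optionally increase $z$ by $U^\ell$, at no cost.
- $\mathrm{Hinge}(\theta,h)$, for $0\le\theta<Z$ and $h\ge0$: pay $h(z-\theta)^+$.
- $\mathrm{Step}(\sigma,c)$, for $\sigma=\pm1$: either do nothing, or pay $c$ and replace $q$ by $q+\sigma$.
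- $\mathrm{Charge}[\alpha(q)+\beta(q)z]$: pay this amount. Here $\alpha$ and $\beta$ are arbitrary tables with $K$ entries.

All Add and Hinge instructions must precede all Step and Charge instructions. A *run* starts with $q=0$ and any $z\in\{0,\dots,U-1\}$. It makes the optional choices while keeping $q$ and $z$ in range. Its cost is the sum of its payments, which may be negative.

**Lemma 2.** *Let $m\ge2$. A stock program with $\Lambda$ instructions can be converted, in $O(T)$ arithmetic operations, into an instance of either problem in Theorem 1 with $T=O(K\Lambda)$ periods. The optimum equals the least cost of a run plus a known constant. It is unchanged by imposing (4) with $\kappa\ge2$. The data are nonnegative integers, polynomially bounded in $K$, $Z$, $\Lambda$ and the absolute values of the coefficients.*

**Proof.** Put $L=2Z$ and choose the breakpoints

$$B_1=L,\qquad B_{\ell+1}=KL+U^\ell\quad(\ell=1,\dots,m-1).$$

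Between instructions, the stock will be $I=qL+z$.

*Three kinds of periods.* Let $\Omega$ be a large integer, fixed below. Total production is constant, so we may subtract $\Omega X_t$ from the cost of each period. We call the result its *net cost*. Each period has a capacity among the breakpoints. Above the capacity we either forbid production or set $P_t(X)=\Omega+\Omega X$. Inventory costs are zero unless stated otherwise.

- A *free period* has capacity $B_2$, setup cost $0$ and unit cost $\Omega$. Its net cost is zero up to its capacity.
- $\mathrm{Option}(\ell,c,d)$ has capacity $B_\ell$, setup cost $c+\Omega B_\ell$, unit cost $0$ and demand $d\ge0$. Its net cost is $0$ at $X=0$, is $c$ at $X=B_\ell$, and is at least $c+\Omega$ at the integers in between.
- $\mathrm{Forced}(d,h,b)$, for $|d|\le B_2$, has capacity $B_2$, setup cost $\Omega B_2-\Omega$, unit cost $0$, demand $B_2+d$ and inventory rates $h,b$. We add the constant $\Omega$ to its net cost. Its net production cost is then $0$ at $X=B_2$ and at least $\Omega$ at every other integer.

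For $0\le\theta\le B_2$, let $\mathrm{Toll}(\theta,h,b)$ consist of $\mathrm{Forced}(\theta,h,b)$ followed by $\mathrm{Forced}(-\theta,0,0)$. If both periods produce $B_2$, the toll leaves the stock $I$ unchanged and costs $h(I-\theta)^++b(\theta-I)^+$.

Let $\mathrm{Window}(\theta)$ consist of $\mathrm{Toll}(0,0,\Omega)$ followed by $\mathrm{Toll}(\theta,\Omega,0)$. It costs nothing if $0\le I\le\theta$, and at least $\Omega$ for any other integer stock.

Call an integral plan *regular* if it respects all capacities and windows, produces $0$ or the capacity in every option period, and produces $B_2$ in every forced period. We arrange the periods so that regular plans correspond exactly to runs.

*Start and end.* The horizon begins with a free period of zero demand, followed by $\mathrm{Window}(U-1)$. This selects the initial $z$. It ends with a free period of demand $KL$, which can bring any stock $qL+z$ to zero.

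*Hinge.* Here $q=0$, so we use $\mathrm{Toll}(\theta,h,0)$.

*Add.* Again $q=0$. Use $\mathrm{Option}(\ell+1,0,0)$, then $K-1$ copies of $\mathrm{Option}(1,0,0)$, then $\mathrm{Option}(1,0,KL)$ and $\mathrm{Window}(Z-1)$. The window can be met only by producing all $K$ small lots and no large lot, or the large lot alone. The resulting stock is $z$ or $z+U^\ell$, respectively.

*Step.* For $\sigma=1$ use $\mathrm{Option}(1,c,0)$. For $\sigma=-1$ use $\mathrm{Option}(1,-c,L)$, which gives the required costs minus the constant $c$. In both cases append $\mathrm{Window}(KL-1)$.

*Charge.* Use rounds $r=0,\dots,K-1$. Round $r$ consists of

$$\mathrm{Toll}\big(Z,0,\beta(r)^-\big),\quad \mathrm{Option}\big(2,\ \alpha(r)-\beta(r)^-Z,\ L\big),\quad \mathrm{Window}(KL-1),\quad \mathrm{Toll}\big((K-1)L+U,\ \beta(r)^+,0\big).$$

We claim that the stock before round $r$ is

$$(q-r)L+z\quad\text{if }q\ge r,\qquad\quad(K+q-r)L+U+z\quad\text{if }q<r.$$

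This holds for $r=0$. For the inductive step, note that $U+z<L$.

Suppose $q\ne r$. The stock lies in $[L,KL)$, so the first toll is zero. After the demand $L$ the stock lies in $[0,(K-1)L)$. The window therefore forbids production, and the last toll is zero.

Suppose $q=r$. The stock is $z<L$, so the window forces production, and the stock becomes $(K-1)L+U+z$. The round costs

$$\beta(q)^-(Z-z)+\alpha(q)-\beta(q)^-Z+\beta(q)^+z=\alpha(q)+\beta(q)z.$$

This proves the claim and shows that the correct amount is paid. After all rounds the stock is $qL+U+z$. A period $\mathrm{Forced}(U,0,0)$ restores it to $qL+z$.

*Choice of $\Omega$.* Let $\Gamma$ be the sum of $|c|$ over the option periods, plus the sum of $(h+b)B_2$ over the tolls outside windows. A regular plan exists, and every regular plan has net cost at most $\Gamma$. Every other integral plan has net cost at least $\Omega-\Gamma$. Take $\Omega=2\Gamma+1$. All data are then nonnegative, and each $P_t$ is lower semicontinuous.

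By Lemma 1, some regular plan is optimal when capacities are enforced by cost. It remains optimal with hard capacities. Finally, regular plans satisfy $|I_t|\le2B_m$ throughout, so (4) does not change the optimum. ∎

### 4.2. Reading a digit

From now on let $U=N^g$ and $k=mg$, where $2\le N\le K$. Thus $Z=N^k$, and we write $z=\sum_{i=0}^{k-1}z_iN^i$ in base $N$. Put $M=9K^2Z$ and define

$$\psi_i(z)=\sum_{r=1}^{N-1}\big(2(z\bmod N^{i+1})+1-2rN^i\big)^+,\qquad\rho_i=\psi_i+4M\sum_{j=i+1}^{k-1}\rho_j.\tag{6}$$

The next lemma makes an optimal run add any chosen digit of $z$ to the pointer. The pointer needs only $O(kN)$ positions for this, although $z$ has $N^k$ values.

**Lemma 3.** *For each $i\in\{0,\dots,k-1\}$ and $\sigma=\pm1$ there is a sequence $\mathrm{Load}(i,\sigma)$ of $O(5^k(N+k))$ Step and Charge instructions, with coefficients of absolute value at most $M^{k+1}$. For every $z$ and every initial pointer $q$, it has the following properties.*

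*(a) Every run costs at least $-\rho_i(z)$. A run that does not end at $q+\sigma z_i$ costs at least $-\rho_i(z)+1$.*

*(b) If $2(k-i)N\le q<K-2(k-i)N$, some run costs exactly $-\rho_i(z)$.*

**Proof.** We use downward induction on $i$. Let $M\cdot\mathrm{Load}$ denote a load with all its costs multiplied by $M$. For $\lambda=\pm1$, let $\mathrm{Probe}(\lambda)$ consist of $\mathrm{Charge}[-2\lambda qz]$ followed, for each $j>i$, by

$$\mathrm{Charge}[-\lambda N^jq^2],\qquad M\cdot\mathrm{Load}(j,+1),\qquad\mathrm{Charge}[\lambda N^jq^2],\qquad M\cdot\mathrm{Load}(j,-1).$$

In each charge, $q$ means the pointer at that moment. For $i=k-1$ there are no inner loads, which starts the induction. Define $\mathrm{Load}(i,\sigma)$ as

$$\mathrm{Probe}(-\sigma);\qquad\mathrm{Step}(\sigma,\,2rN^i-1)\ \text{ for }r=1,\dots,N-1;\qquad\mathrm{Probe}(\sigma).$$

There are four inner loads for each $j>i$. By induction, they cost at least $-4M\sum_{j>i}\rho_j(z)$ in total. Call the remaining payments the *own cost* of the run.

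Suppose first that some inner load ends at the wrong position. It then costs at least $M$ more than its lower bound. The own cost is at least $-8K^2Z$, because the step prices are positive and $\sum_jN^j<Z$. Since $M>8K^2Z$ and $\psi_i\ge0$, the run costs at least $-\rho_i(z)+1$.

Now suppose that every inner load ends correctly, and let $y=z\bmod N^{i+1}$. A probe that starts at $q$ returns to $q$, and its own charges add up to

$$-2\lambda qz+\lambda\sum_{j>i}N^j\big[(q+z_j)^2-q^2\big]=-2\lambda qy+\lambda\sum_{j>i}N^jz_j^2.$$

Let $S\subseteq\{1,\dots,N-1\}$ be the set of steps taken. The second probe starts at $q+\sigma|S|$. When the two probes are added, the terms in $q$ and $z_j^2$ cancel, and $-2|S|y$ remains. The own cost is therefore

$$\sum_{r\in S}\big(2rN^i-1-2y\big).$$

Each term is an odd integer, and it is negative exactly when $r\le z_i$. So the own cost is $-\psi_i(z)$ for $S=\{1,\dots,z_i\}$, and at least one unit more for every other $S$. This proves (a).

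For (b), take $S=\{1,\dots,z_i\}$. Every inner load then starts within distance $2N$ of $q$, so by induction it can attain its lower bound.

The lengths satisfy $\Lambda_i=4\sum_{j>i}\Lambda_j+O(N+k)$, which gives the stated bound. The own coefficients are at most $M$ in absolute value, and each level of nesting multiplies them by $M$. ∎

In example E1 we have $N=k=2$. Once the probes are included, the single step of $\mathrm{Load}(1,+1)$ costs $3-2z$, and that of $\mathrm{Load}(0,+1)$ costs $1-2z+4z_1$. For $z=0,1,2,3$, the gains are $\psi_1=0,0,1,3$ and $\psi_0=0,1,0,1$.

### 4.3. Cancelling the gains

Suppose that a program contains $a_i$ outermost loads of digit $i$. At best they gain

$$R(z)=\sum_ia_i\rho_i(z).$$

We charge exactly this amount in advance. The function $R$ may have about $U^m$ breakpoints, but $O(mU)$ instructions suffice if the payments are made while $z$ is being built.

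**Lemma 4.** *There is a sequence of $O(mU)$ Add and Hinge instructions such that every $z\in\{0,\dots,Z-1\}$ is reached by some run, and every run that reaches $z$ costs exactly $R(z)$.*

**Proof.** Define $W_j=a_j+4M\sum_{i<j}W_i$. By (6),

$$\sum_jW_j\rho_j=\sum_jW_j\psi_j+\sum_j(W_j-a_j)\rho_j,$$

so $R=\sum_jW_j\psi_j$. Split this sum as $R=R_0+\dots+R_{m-1}$, where

$$R_\ell=\sum_{\ell g\le j<(\ell+1)g}W_j\psi_j.$$

The function $R_\ell$ depends only on $z\bmod U^{\ell+1}$. We show that it is convex on the integers of $[0,U^{\ell+1})$ and has $O(U)$ breakpoints there.

Write $\Delta f(\theta)=f(\theta+1)-2f(\theta)+f(\theta-1)$, and fix $1\le\theta\le U^{\ell+1}-2$. Let $j^*$ be the largest $j$ such that $N^j$ divides $\theta$ or $\theta+1$. Then $j^*<(\ell+1)g$. There are three cases.

- If $j>j^*$, then $\Delta\psi_j(\theta)=0$. Indeed, $\psi_j$ is affine on each integer interval $[aN^j,(a+1)N^j-1]$, and one such interval contains $\theta-1$, $\theta$ and $\theta+1$.
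- If $j=j^*$, then $\Delta\psi_j(\theta)\ge1$. The three points lie in one interval $[aN^{j+1},(a+1)N^{j+1}-1]$, on which all terms of $\psi_j$ are convex. Moreover, $\theta\bmod N^{j+1}$ equals $rN^j$ or $rN^j-1$ for some $1\le r<N$. The term with this index has second difference $1$ at $\theta$.
- If $j<j^*$, then $\Delta\psi_j(\theta)\ge-4NZ$, because $0\le\psi_j\le2NZ$.

Consequently $\Delta R_\ell(\theta)=0$ when $j^*<\ell g$. Otherwise, since $M\ge NZ$,

$$\Delta R_\ell(\theta)\ge W_{j^*}-4NZ\sum_{j<j^*}W_j\ge0.$$

The latter case requires $U^\ell$ to divide $\theta$ or $\theta+1$, which happens for fewer than $2U$ values of $\theta$. Also $R_\ell(0)=0$ and $R_\ell(1)\ge0$. Hence

$$R_\ell(z)=R_\ell(1)\,z+\sum_\theta\Delta R_\ell(\theta)\,(z-\theta)^+\qquad(0\le z<U^{\ell+1})$$

can be charged with at most $2U$ Hinge instructions.

The required sequence first charges $R_0$. Then, for $\ell=1,\dots,m-1$, it executes $U-1$ copies of $\mathrm{Add}(\ell)$ and charges $R_\ell$. Every $z$ can be reached. A run that ends with $z$ holds the number $z\bmod U^{\ell+1}$ when $R_\ell$ is charged, so it pays $R(z)$ in total. ∎

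In example E1 with $m=U=2$, the program pays $W_0z$ while the number is $0$ or $1$. It then optionally adds $2$ and pays $W_1[(z-1)^++(z-2)^+]$.

### 4.4. Evaluating a formula

A *digit formula* is a tree of AND and OR gates, of any fan-in, in which each leaf is a condition on a single digit of $z$.

**Lemma 5.** *Fix $m$ and $g$. Let $\Phi$ be a digit formula with $|\Phi|$ nodes and depth at most $\gamma$, where $\gamma\ge1$. Put $K=(4k+2\gamma+1)N$. There is a stock program with $O(U+\gamma N|\Phi|)$ instructions whose least cost is $0$ if some $z$ satisfies $\Phi$, and at least $1$ otherwise.*

**Proof.** For $a=0,\dots,2\gamma$, call the position $q_a=(2k+a)N$ *lane $a$*. To *forbid* a set of positions means to charge $1$ at those positions and $0$ elsewhere.

We build the second part of the program from loads, forbidding charges and steps of cost zero. Call a run of this part *clean* if it pays no forbidding charge and each outermost load attains its lower bound $-\rho_i(z)$. By Lemma 3(a), a clean run costs $-R(z)$ and performs every such load correctly. Every other run costs at least $-R(z)+1$. Lemma 3(b) applies at every position in $[q_0,q_{2\gamma}+N)$.

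*Changing lanes.* For $\sigma=\pm1$, define $\mathrm{Switch}(a,a+\sigma)$ as follows. For $r=1,\dots,N$, execute $\mathrm{Step}(\sigma,0)$ and then forbid all positions except the lanes and $q_a+\sigma r$. A clean run can leave a lane only in the first step, and only from lane $a$. Once it has left, it must continue to lane $a+\sigma$. Thus the switch offers an optional move from $a$ to $a+\sigma$ and fixes all other lanes.

*Gates.* For a subformula $\Psi$ of depth at most $e$, we construct a sequence $\mathrm{Gate}(\Psi,a,e)$ with the following properties.

1. From lane $a$, a clean run exists if and only if $\Psi(z)$ is true.
2. From a lane outside $[a,a+2e]$, a clean run always exists.
3. In both cases, every clean run ends in the lane where it started.

For a leaf that depends on digit $i$, execute $\mathrm{Load}(i,+1)$. Then forbid the positions $q_a+r$ for which the digit value $r\in\{0,\dots,N-1\}$ violates the condition. Finally execute $\mathrm{Load}(i,-1)$. The lanes are $N$ apart, so only lane $a$ is affected.

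For an AND gate, concatenate $\mathrm{Gate}(\Psi',a,e-1)$ over the children $\Psi'$.

For an OR gate, put $a'=a+2e$. For each child $\Psi'$ in turn:

- execute $\mathrm{Switch}(a,a+1)$ and $\mathrm{Gate}(\Psi',a+1,e-1)$;
- execute $\mathrm{Switch}(a+1,a+2),\dots,\mathrm{Switch}(a'-1,a')$;
- forbid lanes $a+1,\dots,a'-1$.

The child does not affect lanes outside $[a+1,a'-1]$. A clean run can therefore wait in lane $a$, must stay in lane $a'$ once it is there, and can pass from $a$ to $a'$ exactly when the child is true. After the last child, forbid lane $a$, execute the switches from $a'$ down to $a$, and forbid lanes $a+1,\dots,a'$. Properties 1–3 follow.

*The program.* The second part begins with $q_0$ copies of $\mathrm{Step}(+1,0)$ and forbids every position except lane $0$. It then executes $\mathrm{Gate}(\Phi,0,\gamma)$. This determines the numbers $a_i$ of outermost loads. The first part is the sequence of Lemma 4 for these numbers.

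A complete run costs $R(z)-R(z)=0$ if its second part is clean, and at least $1$ otherwise. A clean second part exists exactly when $\Phi(z)$ is true. Since $k$ is fixed, each node of $\Phi$ contributes $O(\gamma N)$ instructions. ∎

### 4.5. Proofs of Theorems 1 and 2

Fix $m\ge2$ and, without loss of generality, $0<\varepsilon\le1$. Choose a constant $g$ so large that

$$\Big(1+\frac2g\Big)\Big(1-\frac{\varepsilon}{m+1}\Big)=1-\delta\qquad\text{with }\delta>0.$$

Let $F$ be a formula of AND and OR gates over literals, with $n$ variables and $|F|$ nodes. After adding a constant number of unused variables, we may assume that $(m+1)g$ divides $n$. Put

$$N=2^{n/((m+1)g)},\qquad U=N^g=2^{n/(m+1)}.$$

Identify the first $m\log_2U$ variables with the bits of $z$. Each of them is determined by one base-$N$ digit. For each of the $U$ assignments to the remaining variables, substitute that assignment into $F$. Let $\Phi$ be the OR of the resulting $U$ formulas, where a constant leaf is regarded as a condition on $z_0$.

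Then $\Phi$ is a digit formula with $O(U|F|)$ nodes and depth at most $\gamma=|F|+1$. Some $z$ satisfies $\Phi$ if and only if $F$ is satisfiable.

Lemma 5 gives a program with $K=O(|F|N)$ and $O(|F|^2NU)$ instructions. Lemma 2 converts it into a lot-sizing instance with

$$T=O\big(|F|^3N^2U\big)=O\big(|F|^3\,2^{(1+2/g)\,n/(m+1)}\big),$$

whose optimum determines whether $F$ is satisfiable. The Add instructions alone give $T\ge K(U-1)$. As $m$ and $g$ are constants, all data are bounded by a polynomial in $T$, and the instance is built in $O(T)$ time.

An $O(T^{m+1-\varepsilon})$ algorithm would therefore decide the satisfiability of $F$ in $2^{(1-\delta)n}|F|^{O(1)}$ time. The constant $\delta$ does not depend on $F$, so this contradicts SETH.

Lemma 2 covers both problems in Theorem 1, with or without the limits (4). This proves Theorem 1 and the lower bound in Theorem 2. ∎

The proof uses less than SETH. It suffices to assume that, for every $\delta>0$, the satisfiability of general Boolean formulas cannot be decided in $2^{(1-\delta)n}|F|^{O(1)}$ time.

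## 5. Stationary costs

In Subset Sum we are given positive integers $w_1,\dots,w_n\le W$ and must decide whether some of them sum to $W$. Abboud et al. (2022) proved the following: under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum cannot be solved in $O(W^{1-\varepsilon}2^{\delta n})$ time.

**Proof of Theorem 3.** Put $r=m-3\ge2$ and $U=\lfloor W^{1/r}\rfloor+1$. Let $e_2=0$ and $e_\ell=U^{\ell-3}$ for $\ell=3,\dots,m-1$. For a large integer $L$, fixed below, set

$$B_1=L,\qquad B_2=2L,\qquad B_{\ell+1}=B_\ell+2L+e_\ell\quad(\ell=2,\dots,m-1).$$

For $2\le\ell\le m-1$, call a period with demand $B_\ell+L$ an *$\ell$-period*.

*The instance.* Using base $U$, write $w_i$ as a sum of $c_i\le rU$ terms from $e_3,\dots,e_{m-1}$. The block of item $i$ consists of:

- an opening period with demand $0$;
- for each term $e_\ell$ of $w_i$, an $\ell$-period followed by a $2$-period;
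- one further $2$-period;
- a closing period with demand $L$.

The horizon consists of $U$ periods of zero demand followed by the $n$ blocks. Add $W$ to the last demand. Then $U\le T=O(nU)$. Put

$$p=\sum_i(c_i+1),\qquad E=TU^r,\qquad L=4TE,\qquad\Omega=(p+1)L.$$

Every period has inventory cost $H(I)=I^++2I^-$. The common production cost is $P(X)=\Omega B_\ell$ on $(B_{\ell-1},B_\ell]$ for $\ell\le m$, and $P(X)=\Omega(X+1)$ for $X>B_m$. All data are polynomial in $T$. We claim that the optimum is at most

$$\Omega D_T+pL+TE\tag{7}$$

if and only if the Subset Sum instance has a solution.

*From a cheap plan to a subset.* By Lemma 1, consider an integral plan whose cost is at most (7). We have $P(X)=\Omega X$ on $\{B_0,\dots,B_m\}$ and $P(X)\ge\Omega X+\Omega$ at all other positive integers. So the plan uses only the quantities $B_0,\dots,B_m$.

Each of these quantities, and each demand, is a multiple of $L$ plus a remainder in $[0,U^r)$. Summing the two parts separately gives $I_t=q_tL+y_t$ with integer $q_t$ and $|y_t|\le E$. The inventory cost is at least $L\sum_tH(q_t)-2TE$. Hence $\sum_tH(q_t)\le p$.

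The coefficients of $L$ in $B_0,\dots,B_m$ are $0,1,2,4,\dots,2m-2$. The coefficient in the demand of an $\ell$-period is the odd number $2\ell-1\ge3$. Therefore $q_t\ne q_{t-1}$ in every such period. It follows that $H(q_{t-1})+H(q_t)\ge1$, with equality only if $\{q_{t-1},q_t\}=\{0,1\}$.

The periods of the blocks, apart from the closing periods, form $p$ consecutive pairs. The second member of each pair is an $\ell$-period. So equality holds in every pair, and $q_t=0$ in all unpaired periods.

Within a block, $q_t$ thus alternates between $0$ and $1$ until the closing period. An $\ell$-period entered with $q=0$ produces $B_{\ell+1}$ and adds $e_\ell$ to $y$. One entered with $q=1$ produces $B_\ell$ and adds nothing. All other periods produce $0$ or $B_1$.

Consequently block $i$ adds $w_i$ to $y$ if its opening period is idle, and adds $0$ otherwise. Since $I_T=q_T=0$, the items with idle opening periods sum to $W$.

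*From a subset to a cheap plan.* Given a solution, let the opening period be idle for the chosen items and produce $B_1$ for the others. Continue each block as just described. The resulting plan is feasible, never backlogs, and costs at most (7). This proves the claim, whether or not backlogging is allowed.

An $O(T^{r-\varepsilon})$ algorithm with $0<\varepsilon\le1$ would now solve Subset Sum in $W^{1-\varepsilon/r}n^{O(1)}$ time. This contradicts SETH. ∎

## 6. Conclusion

Under SETH, the best exponent for ELS-PL lies between $m+1$ and $m+2$ for every fixed $m\ge2$. With the stock limits (4) and a fixed integer $\kappa\ge2$, it equals $m+1$. In particular, the reduction of the leading term from $2m$ to $m$ achieved by Ou (2017) cannot be continued, even for stationary costs.

Our results do not settle the remaining factor of $T$ when stock is unlimited. The proof of Theorem 1 needs two breakpoints and finite, time-varying backlogging rates. It therefore does not give the exponent $m+1$ for $m=1$ or for models without backlogging. Finally, the production cost in Theorem 3 is a step tariff up to $B_m$. It would be interesting to know whether a stationary all-units discount, with constant holding cost, admits an algorithm whose exponent does not depend on $m$.
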